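\documentclass[12pt, reqno]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumerate}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tmix}{t_{\operatorname{mix}}}
\newcommand{\trel}{t_{\operatorname{rel}}}
\newcommand{\tls}{t_{\operatorname{LS}}}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}

\title{When the $\ell^2$ Bound Locates the Cutoff for Abelian and Correlated Torus Random Walks}
\author{Claude}
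\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give general conditions under which the $\ell^2$ upper bound of Diaconis and Shahshahani is also a lower bound.
For every symmetric continuous-time random walk with $k$ generators on a finite abelian group, the total variation and $\ell^2$ mixing times differ by $\cO(\tls \log\log (k+2))$, where $\tls$ is the inverse log-Sobolev constant. This order is optimal.
When the error is negligible, the eigenvalues alone determine the cutoff time.
We also prove a fourth moment criterion: if the product condition holds and each generator is used with probability bounded below, then agreement of the $\ell^2$ and $\ell^4$ mixing times forces total variation cutoff at that time.
On the torus $(\bbZ/q\bbZ)^n$, we remove the low correlation assumptions from a theorem of Fang and Heeszel.
Under their Decay Condition, their bound on the jump size, and a nondegeneracy condition on the correlation matrix $\Gamma$, a walk with variance $\sigma^2/n$ per coordinate has cutoff at time $\dfrac{nq^2\tau}{4\pi^2\sigma^2}$, where $\sum_{y\in\bbZ^n}e^{-\tau y^T\Gamma y}=2$.
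\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation and Basic Definitions}

The classical proof of cutoff for a random walk on a group has two unrelated halves.
The upper bound comes from the $\ell^2$ bound of Diaconis and Shahshahani \cite{DS}, which is a sum over the eigenvalues.
The lower bound comes from a distinguishing statistic designed for the model.
The two often match, but the method does not say when they should.

Fang and Heeszel \cite{FH} followed this route for walks on $\bbZ_q^n$, where $\bbZ_q := \bbZ/q\bbZ$, with the aim of reading the cutoff time from the correlation matrix of one increment.
They showed that a weakly correlated walk mixes at the same time as a walk with independent coordinates.
Their statistic $\sum_j \cos(2\pi x_j/q)$ cannot detect any later time.
This leaves two questions.
Where is the cutoff when the correlations do affect the $\ell^2$ bound?
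More generally, when does the $\ell^2$ bound give the true cutoff time?
We answer both for large classes of walks, without constructing a distinguishing statistic.

Let $G$ be a nontrivial finite abelian group, and let $\mu$ be a symmetric probability measure whose support generates $G$.
Write $k$ for the size of the support and $\mu_*$ for the smallest nonzero value of $\mu$.
We study the rate-$1$ continuous-time walk $\{X_t\}_{t\ge0}$ started from $0$, with generator and semigroup
\[
\cL f(x) := \sum_{g\in G}\mu(g)\big(f(x+g)-f(x)\big), \qquad H_t := e^{t\cL}.
\]
Its density with respect to the uniform measure is $h_t(x) := |G|\,\bbP(X_t=x)$.
Norms $\|\cdot\|_p$ and averages $\av{\cdot}$ are taken under the uniform probability measure.

\begin{definition}
Let $d(t) := \frac12\|h_t-1\|_1$. For $\varepsilon\in(0,1)$ and $1<p<\infty$, the total variation and $\ell^p$ mixing times are
\[
\tmix(\varepsilon) := \inf\{t\ge0 : d(t)\le\varepsilon\}, \qquad T_p := \inf\{t\ge0 : \|h_t-1\|_p\le 1/2\}.
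\]
A sequence of walks has cutoff at time $t_n$ if $\tmix^{(n)}(\varepsilon)/t_n\to1$ for every $\varepsilon\in(0,1)$.
\end{definition}

Each character $\chi$ of $G$ is an eigenfunction of $-\cL$, with eigenvalue $\lambda_\chi := 1-\sum_g\mu(g)\chi(g)$.
The $\ell^2$ bound reads
\begin{equation}\label{ell2}
4d(t)^2 \le \|h_t-1\|_2^2 = \sum_{\chi\ne1}e^{-2t\lambda_\chi}.
\end{equation}
In particular, $T_2$ depends only on the eigenvalues.

\begin{definition}
The relaxation time is $\trel := 1/\min_{\chi\neq1}\lambda_\chi$.
Let $\cE(f,f') := -\av{f\,\cL f'}$ and $\Ent(f) := \av{f\log f}-\av f\log\av f$.
The log-Sobolev time $\tls$ is the least constant such that $\Ent(f^2)\le\tls\,\cE(f,f)$ for all $f:G\to\bbR$.
\end{definition}

\subsection{Notations}

For sequences of walks we usually suppress the index $n$.
We write $u\ll v$ if $u/v\to0$, $u\sim v$ if $u/v\to1$, and $u=\cO(v)$ if $u/v$ is bounded.
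The letters $C$ and $c$ denote positive constants that may change between lines. They are universal unless a dependence is indicated.
A \textit{density} is a nonnegative function with average $1$.
For a matrix, $\|\cdot\|_\infty$ is the largest absolute value of an entry.

\subsection{Main Results}

Our first theorem applies to every walk in the setting of Section 1.1.

\begin{theorem}\label{main1}
Let $\varepsilon\in(0,1)$.
\begin{enumerate}[(a)]
\item There is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that
\[
T_2-\tls\left(\tfrac12\log\log(k+2)+C_\varepsilon\right) \le \tmix(\varepsilon) \le T_2+C_\varepsilon\trel .
\]
In particular, a sequence of walks with $T_2\gg\tls\log\log(k+2)$ has cutoff at time $T_2$.
\item There are walks on $\bbZ_2^n$ with $n\le k\le n^4$ and $T_2\gg\tls\log\log k$ such that, for all large $n$,
\[
\tmix(\varepsilon)\le T_2-\tls\left(\tfrac14\log\log k-1\right).
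\]
\end{enumerate}
\end{theorem}

The content of (a) is the lower bound.
For comparison, $T_2$ is of order $\tls\log k$ on the hypercube, and it is never of larger order (Lemma \ref{apriori}).

The second theorem replaces the log-Sobolev inequality by the comparison of two $\ell^p$ mixing times.
Put
\[
\ell(t) := \log\left(e+\frac1{t\mu_*}\right).
\]

\begin{theorem}\label{main2}
For the walks of Section 1.1, the following hold.
\begin{enumerate}[(a)]
\item For $1<a<b<\infty$ and $\varepsilon\in(0,1)$, there is $C=C(a,b,\varepsilon)$ such that
\[
\tmix(\varepsilon)\ge T_b-C\sqrt{\ell(T_b)\,T_b\,(T_b-T_a+\trel)}.
\]
\item Consider a sequence of walks with $\trel\ll T_2$ and with $\mu_*T_2$ bounded away from zero, and fix $p\in(1,2)$.
The sequence has cutoff at time $T_2$ if and only if $T_p\sim T_2$.
It also has cutoff at time $T_2$ whenever $T_4\sim T_2$.
\end{enumerate}
\end{theorem}

Like $T_2$, the time $T_4$ is given by an explicit character sum:
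\[
\|h_t-1\|_4^4=\sum_{\substack{\chi_1\chi_2\chi_3\chi_4=1\\ \chi_1,\dots,\chi_4\ne1}}e^{-t(\lambda_{\chi_1}+\lambda_{\chi_2}+\lambda_{\chi_3}+\lambda_{\chi_4})}.
\]
The product condition $\trel\ll T_2$ is necessary for cutoff.
The condition on $\mu_*$ says that each generator is used by time $T_2$ with probability bounded below. It is automatic if $1/\mu_*=\cO(\log|G|)$, by \cite[Lemma 2]{BHS}.

We now turn to the setting of \cite{FH}, in which $G=\bbZ_q^n$, $q=q(n)$ and $n\to\infty$.
Each jump is the reduction modulo $q$ of a symmetric random vector $Y\in\bbZ^n$ with $\sum_j|Y_j|\le r$.
The covariance matrix of $Y$ is $\frac{\sigma^2}{n}\Gamma$, where $\Gamma$ is a positive definite correlation matrix, and $\Psi:=\Gamma^{-1}$.
Both $r$ and $\sigma$ may depend on $n$.
With $\Phi_Y$ the characteristic function of $Y$, the \textit{Decay Condition} of \cite{FH} asks that
\[
\sum_{\substack{y\in(\bbZ\cap[-q/2,q/2))^n\\ \max_j|y_j|>\sqrt q/(2\pi)}}e^{-2t(1-\Phi_Y(2\pi y/q))}\longrightarrow0
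\qquad\text{for } t\ge\frac{nq^2\log n}{4\pi^2\sigma^2}.
\]
Define $\tau=\tau(\Gamma)$ and $t_*$ by
\[
\Theta(s):=\sum_{y\in\bbZ^n}e^{-s\,y^T\Gamma y},\qquad \Theta(\tau)=2,\qquad t_*:=\frac{nq^2\tau}{4\pi^2\sigma^2}.
\]
The terms $y=\pm e_j$ show that $\tau\ge\log(2n)$.

\begin{theorem}\label{main3}
In this setting, suppose that $\|\Psi\|_\infty\ll\tau$.
\begin{enumerate}[(a)]
\item If $q\to\infty$ and $r\le q$, then $\tmix(\varepsilon)\ge(1-o(1))\,t_*$ for every $\varepsilon\in(0,1)$.
\item If $r^2\ll q$ and the Decay Condition holds, then the walk has cutoff at time $t_*$.
\end{enumerate}
\end{theorem}

The cutoff theorem of \cite{FH} assumes that $\|\Psi\|_\infty$ is bounded, that the Schur complements of $\Psi$ satisfy a summability condition, and that $\max_{i\ne j}|\Gamma_{ij}|\ll1/\log n$.
Theorem \ref{main3} weakens the first assumption and drops the other two, although it does not give their estimate of the window.
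Under the hypotheses of (b), the cutoff is at their time $\frac{nq^2\log n}{4\pi^2\sigma^2}$ exactly when $\tau\sim\log n$.
Example \ref{factors} shows that this can fail even when all correlations are $o(1/\log n)$.

If the generators are equivalent under symmetry, neither the Decay Condition nor any growth of $q$ is needed.

\begin{theorem}\label{main4}
Let $\mu$ be uniform on a symmetric generating set of $\bbZ_q^n$ on which some group of automorphisms of $\bbZ_q^n$ acts transitively. Then $\tls\le Cnq^2$.
Suppose also that every generator has a representative $y\in\bbZ^n$ with $\sum_j|y_j|\le r$, where $r^2\ll\log n/\log\log n$.
Then, for arbitrary $q=q(n)\ge2$, the walk has cutoff at time $T_2$, and $\tmix(\varepsilon)=T_2+\cO(nq^2\log\log n)$ for each fixed $\varepsilon$.
\end{theorem}

This covers the Diaconis--Gangolli walk on contingency tables over $\bbZ_q$, for every modulus and every shape with a growing number of cells.
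Indeed, row and column permutations act transitively on its moves, and $r=4$.
The analyses in \cite{NN} and \cite{FH} treat very small and very large $q$, respectively.

\subsection{Background}

Much is now known about the \textit{existence} of cutoff.
Chen and Saloff-Coste \cite{CSC} proved that the product condition characterizes $\ell^p$ cutoff for reversible chains when $p>1$.
Salez \cite{Salez} proved the total variation analogue for non-negatively curved diffusions.
For non-negatively curved chains, Pedrotti and Salez \cite{PS} obtained cutoff when the mixing time is much larger than $t_{\operatorname{MLS}}\log\log(1/\mu_*)$, where $t_{\operatorname{MLS}}\le\tls$ is the modified log-Sobolev time.
Blachar, Hermon and Salez \cite{BHS} bounded the window of any abelian walk by a multiple of $\sqrt{\ell(\tmix)\,\tmix\,\trel}$.
These papers work with entropy and varentropy, and they do not express the cutoff time in terms of the spectrum.
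For uniform $\mu$, the existence of cutoff in Theorems \ref{main1} and \ref{main2} is essentially covered by \cite{PS} and \cite{BHS}. What is new here is its location.

Some hypothesis is needed for that location to be $T_2$.
Hough \cite{Hough} and Hermon and Olesker-Taylor \cite{HOT} showed that random Cayley graphs of abelian groups have cutoff at an entropic time. For cyclic groups of prime order and slowly growing degree, this time is smaller than $T_2$ by a constant factor.
Where the $\ell^2$ bound was known to be sharp, the lower bound usually came from a second moment computation with selected eigenfunctions, as in Wilson's method \cite{Wilson} or the sandpile analysis of Hough, Jerison and Levine \cite{HJL}.

The number $\tau$ is a rescaled square of the smoothing parameter of Micciancio and Regev \cite{MR}.
Saloff-Coste \cite{SC} asked how the $L^1$ and $L^2$ mixing times of Brownian motion on a flat torus compare, and \cite{DR,RSD} show that they agree up to a polylogarithmic factor in the dimension.
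Locating a cutoff requires a factor $1+o(1)$.

Our method follows Gross \cite{Gross} in differentiating a norm along a curve on which both the exponent and the time increase.
Hypercontractivity passes quickly from $\ell^{1+\delta}$ to $\ell^2$, but it cannot start at the exponent $1$.
We cross that exponent with a differential inequality for R\'enyi divergences.
At the exponent $1$ itself, this inequality is, up to the constant, the varentropy estimate of \cite[Theorem 3]{BHS}.
We need it on an interval of exponents, and we prove it by a different argument.

\subsection{Outline}

Section 2 collects the tools.
Section 3 proves the differential inequality.
Sections 4 and 5 deduce Theorems \ref{main1} and \ref{main2}.
Section 6 proves Theorem \ref{main3} through a dimension-free comparison of the walk with Brownian motion.
Section 7 proves Theorem \ref{main4}.

\section{Key Lemmas}

\subsection{R\'enyi Divergences and Hypercontractivity}

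For a density $f$ and $\alpha>0$, the R\'enyi divergence from the uniform measure is
\[
D_\alpha(f):=\frac1{\alpha-1}\log\av{f^\alpha},\qquad D_1(f):=\Ent(f).
\]
By Jensen's inequality, it does not increase when $f$ is convolved with a probability measure.
For $0<\delta\le1/2$, we have $\av{f^{1-\delta}}\ge\av{\sqrt f}^{2(1-\delta)}\ge\av{\sqrt f}^2$ and $\sqrt f\ge\min(f,1)$. Hence
\begin{equation}\label{below}
\delta D_{1-\delta}(f)\le-2\log\av{\sqrt f}\le-2\log\left(1-\tfrac12\|f-1\|_1\right).
\end{equation}
On the other side of the exponent $1$,
\begin{equation}\label{above}
\log\|f\|_{1+\delta}\le\delta D_{1+\delta}(f).
\end{equation}
For $f>0$ and $\beta:=\alpha-1\ne0$, differentiation gives
\begin{equation}\label{dalpha}
\partial_\alpha D_\alpha(f)=\frac K{\beta^2},\qquad\text{where}\quad Z:=\av{f^\alpha},\quad K:=\av{\frac{f^\alpha}Z\log\frac{f^\beta}Z}.
\end{equation}
Here $K\ge0$, since it is the relative entropy of the density $f^\alpha/Z$ with respect to $f$.

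We use two standard facts about reversible semigroups \cite{Gross,DSC,BGL}: $2\trel\le\tls$, and
\begin{equation}\label{hyper}
\|H_uf\|_2\le\|f\|_{1+\delta}\qquad\text{for } 0<\delta\le1 \text{ and } u\ge\tfrac14\tls\log(1/\delta).
\end{equation}
Finally, the operator $f\mapsto H_uf-\av f$ has norm $e^{-u/\trel}$ on $\ell^2$ and norm at most $2$ on $\ell^1$ and $\ell^\infty$.
As in \cite{CSC}, the Riesz--Thorin theorem gives a constant $c_p>0$ for each $1<p<\infty$ such that
\begin{equation}\label{RT}
\|h_{t+u}-1\|_p\le2e^{-c_pu/\trel}\,\|h_t-1\|_p .
\end{equation}

\subsection{Technical Lemmas}

For $u,v>0$, let $\Xi(u,v):=u\log(u/v)-u+v$.
This function is nonnegative, jointly convex, and homogeneous of degree $1$.
The upper bound in the next lemma is Wu's inequality for Poisson functionals \cite{Wu}. Both bounds come from the usual semigroup interpolation; see \cite{Chafai}.

\begin{lemma}\label{local}
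For $F:G\to(0,\infty)$ and $t\ge0$, we have pointwise
\begin{align*}
t\sum_g\mu(g)\,\Xi\big(H_tF(\cdot+g),H_tF\big) &\le H_t(F\log F)-H_tF\log H_tF\\
&\le t\sum_g\mu(g)\,H_t\big[\Xi(F(\cdot+g),F)\big].
\end{align*}
\end{lemma}
\begin{proof}
Let $F_s:=H_{t-s}F$. Then
\[
\frac{d}{ds}H_s(F_s\log F_s)=\sum_g\mu(g)\,H_s\big[\Xi(F_s(\cdot+g),F_s)\big].
\]
The semigroup commutes with translations.
By Jensen's inequality, moving $H_s$ inside $\Xi$ can only decrease this expression, and moving $H_{t-s}$ outside $\Xi$ can only increase it.
Integrate over $0\le s\le t$.
\end{proof}

The following is a discrete semi-convexity property of $\log h_t$. Related bounds appear in \cite{GLMRS}.

\begin{lemma}\label{semiconvex}
If $t>0$ and $\mu(g)>0$, then for all $x\in G$,
\[
\frac{h_t(x)}{h_t(x+g)}\le\frac{h_t(x-g)}{h_t(x)}+\frac1{t\mu(g)}.
\]
\end{lemma}
\begin{proof}
Write $X_t=X'+Ng$, where $N$ is Poisson with mean $\theta:=t\mu(g)$ and $X'$ is independent of $N$.
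The identity $(j+1)\bbP(N=j+1)=\theta\,\bbP(N=j)$ gives
\[
\frac{h_t(x-g)}{h_t(x)}=\frac{\bbE[N\mid X_t=x]}{\theta},\qquad
\frac{h_t(x+g)}{h_t(x)}\ge\bbE\left[\frac\theta{N+1}\,\Big|\,X_t=x\right].
\]
By Jensen's inequality, the last expectation is at least $\theta/(\bbE[N\mid X_t=x]+1)$.
\end{proof}

We also need a crude bound on $T_2$. Similar packing arguments are used in \cite{Hough,HHS}.

\begin{lemma}\label{apriori}
We have $T_2\le C\,\tls\log(k+2)$.
\end{lemma}
\begin{proof}
Map each character $\chi$ to $v_\chi:=(\sqrt{\mu(g)/2}\,\chi(g))_{g\in\operatorname{supp}\mu}\in\mathbb{C}^k$.
For $\chi\ne\chi'$, we have $|v_\chi-v_{\chi'}|^2=\lambda_{\chi\overline{\chi'}}\ge1/\trel$.
Comparing volumes of balls in $\bbR^{2k}$ shows that, for $j\ge1$, at most $(1+2\sqrt j)^{2k}\le(9j)^k$ characters satisfy $\trel\lambda_\chi\le j$.
Since $j^ke^{-j}\le k^k$,
\[
\|h_{\trel}\|_2^2\le\sum_{j\ge1}(9j)^ke^{-2(j-1)}\le5(9k)^k .
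\]
Let $\varphi(t):=\log\|h_t\|_2^2$.
The inequality $K\ge0$ for $\alpha=2$ gives $\Ent(h_t^2)\ge\|h_t\|_2^2\,\varphi(t)$. Therefore
\[
\varphi'(t)=-\frac{2\cE(h_t,h_t)}{\|h_t\|_2^2}\le-\frac{2\varphi(t)}{\tls}.
\]
As $\varphi(\trel)\le\log5+k\log(9k)$ and $\varphi(T_2)=\log(5/4)$, the lemma follows.
\end{proof}

\section{Crossing the Exponent $1$}

\subsection{Setup}

The goal of this section is the following lemma.
Its proof does not use that the jump rates $\mu(g)$ sum to $1$.

\begin{lemma}\label{crossing}
Let $t>0$, $\ell\ge\ell(t)$ and $0<\delta\le1/(30\ell)$. Then
\[
D_{1+\delta}\big(h_{(1+60\delta\ell)t}\big)\le D_{1-\delta}(h_t).
\]
\end{lemma}

Fix $t>0$ and $\alpha=1+\beta>0$ with $\beta\ne0$.
Write $h:=h_t$, and let $Z$ and $K$ be as in (\ref{dalpha}) with $f=h$. Define
\[
z_g(x):=\log\frac{h(x)}{h(x+g)},\qquad w(z):=\frac{1-e^{-\beta z}}\beta=\int_0^ze^{-\beta v}\,dv,
\]
and, for a function $\phi$ on $(0,\infty)$,
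\begin{equation}\label{Sdef}
\cS[\phi]:=\frac1Z\sum_g\mu(g)\av{h^\alpha\,\phi(z_g)\,\mathbf 1_{\{z_g>0\}}}.
\end{equation}
The map $(x,g)\mapsto(x+g,-g)$ preserves $\mu(g)$ and changes the sign of $z_g(x)$.
We may therefore group each sum over pairs $(x,g)$ into a sum over the pairs with $z_g(x)>0$. This gives
\begin{equation}\label{dtime}
I:=-\partial_tD_\alpha(h_t)=\frac{\alpha}{\beta Z}\,\cE(h,h^\beta)=\alpha\,\cS\big[(1-e^{-z})w(z)\big].
\end{equation}
Next, apply the upper bound of Lemma \ref{local} to $F=h^\beta$ at the point $0$, and group the pairs in the same way:
\[
K\le t\,\cS\big[\Xi(e^{-\beta z},1)+e^{-z}\,\Xi(1,e^{-\beta z})\big].
\]
Since $e^{-z}\le1$ and $\Xi(u,v)+\Xi(v,u)=(u-v)\log(u/v)$, it follows from (\ref{dalpha}) that
\begin{equation}\label{Kbound}
\partial_\alpha D_\alpha(h_t)\le t\,\cS[z\,w(z)].
\end{equation}

We now assume $|\beta|\le1/4$ and compare (\ref{Kbound}) with (\ref{dtime}).
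Let $R:=\ell(t)+\log2$, so that $e^R=2e+2/(t\mu_*)$.

\subsection{Regime 1: $0<z\le R$}

Since $z\le(1+z)(1-e^{-z})$, we have
\begin{equation}\label{regime1}
\cS\big[z\,w(z)\mathbf 1_{\{z\le R\}}\big]\le(1+R)\,\cS\big[(1-e^{-z})w(z)\big].
\end{equation}

\subsection{Regime 2: $z>R$}

We charge each steep edge to the edge preceding it, which carries much more mass.
Suppose $z:=z_g(x)>R$, and let $z':=z_g(x-g)$.
By Lemma \ref{semiconvex}, $e^{z'}\ge e^z/2>e$.
Using $\alpha\ge3/4$ and $w(z)\le ze^{z/4}$, we get
\[
e^{-\alpha z'}z\,w(z)\le2^{3/4}z^2e^{-z/2}<4 .
\]
Since $z'>1$, we also have $(1-e^{-z'})w(z')\ge(1-e^{-1})\cdot4(1-e^{-1/4})>1/2$.
As $h(x)=e^{-z'}h(x-g)$, these two estimates give
\[
h(x)^\alpha\,z\,w(z)\le8\,h(x-g)^\alpha(1-e^{-z'})w(z').
\]
The map $x\mapsto x-g$ is a bijection, so
\begin{equation}\label{regime2}
\cS\big[z\,w(z)\mathbf 1_{\{z>R\}}\big]\le8\,\cS\big[(1-e^{-z})w(z)\big].
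\end{equation}

\subsection{Combining the Two Regimes}

We have $(9+R)/\alpha\le15\,\ell(t)$. Thus (\ref{dtime})--(\ref{regime2}) yield
\begin{equation}\label{diffineq}
\partial_\alpha D_\alpha(h_t)\le-15\,t\,\ell(t)\,\partial_tD_\alpha(h_t)\qquad\text{for } t>0,\ \ \tfrac34\le\alpha\le\tfrac54 .
\end{equation}
The value $\alpha=1$ is included by continuity, since $D_\alpha(h_t)$ is smooth on $(0,\infty)^2$.

To prove Lemma \ref{crossing}, let $s(\alpha):=t\,e^{15\ell(\alpha-1+\delta)}$ for $|\alpha-1|\le\delta$.
Then $\ell(s(\alpha))\le\ell(t)\le\ell$, so (\ref{diffineq}) shows that $D_\alpha(h_{s(\alpha)})$ is nonincreasing in $\alpha$.
Since $s(1+\delta)=te^{30\delta\ell}\le(1+60\delta\ell)t$, the lemma follows. \qed

\section{Lower Bounds from the Log-Sobolev Time}

\subsection{Proof of Theorem \ref{main1}(a)}

The upper bound follows from (\ref{ell2}) and (\ref{RT}).
For the lower bound, it suffices to treat $\tmix(1-\varepsilon)$ with $\varepsilon\le1/2$. Set
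\[
t:=\tmix(1-\varepsilon)+\tls,\qquad \ell:=\log\left(e+\frac{2k}\varepsilon\right),\qquad \delta:=\frac{\tls}{60\,\ell\,t}\le\frac1{60\ell}.
\]

We first remove the dependence on $\mu_*$.
Suppress all jumps $g$ with $t\mu(g)<\varepsilon/(2k)$, and let $\tilde h_s$ be the density on $G$ of the resulting walk.
The two walks agree up to time $t$ with probability at least $1-\varepsilon/2$, so $\frac12\|\tilde h_t-1\|_1\le1-\varepsilon/2$.

The remaining jumps generate a subgroup $G'$.
R\'enyi divergences relative to $G$ and to $G'$ differ by the constant $\log[G:G']$.
Hence Lemma \ref{crossing}, applied on $G'$, holds for $\tilde h$ with the above $\ell$. (If $G'=\{0\}$, it holds trivially.)
Moreover, $h_s$ is the convolution of $\tilde h_s$ with a probability measure.
By (\ref{above}) and (\ref{below}),
\[
\log\|h_{t+\tls}\|_{1+\delta}\le\delta D_{1+\delta}(\tilde h_{t+\tls})\le\delta D_{1-\delta}(\tilde h_t)\le2\log(2/\varepsilon).
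\]

By (\ref{hyper}), the $\ell^2$ norm of the density is at most $4/\varepsilon^2$ after a further time $\frac14\tls\log(1/\delta)$.
By (\ref{RT}), the $\ell^2$ distance to $1$ then drops below $1/2$ within time $C_\varepsilon\trel$. Therefore
\[
T_2\le\tmix(1-\varepsilon)+\frac\tls4\log\frac{60\,\ell\,t}{\tls}+C_\varepsilon\tls .
\]
Finally, $\ell\le C_\varepsilon\log(k+2)$, and $t\le T_2+\tls\le C\tls\log(k+2)$ by Lemma \ref{apriori}. This proves (a). \qed

\subsection{Proof of Theorem \ref{main1}(b)}

We perturb the hypercube by a few rapidly mixing jumps. Perturbations of this kind are used in \cite{BHS} to destroy cutoff.
Multiplying all rates by a constant rescales $\tmix$, $T_2$ and $\tls$ equally, so we need not normalize the total rate.

Let $\zeta$ be a probability measure on $\bbZ_2^n$, supported on at most $2n^3$ points, whose nontrivial Fourier coefficients are at most $1/n$ in absolute value.
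For $n\ge3$, the empirical measure of $2n^3$ uniform points has this property with positive probability, by Hoeffding's inequality and a union bound.
Flip each coordinate at rate $1/2$, and make a jump with law $\zeta$ at rate $1$.
The Dirichlet form dominates that of the coordinate flips, so $\tls\le2$ by the two-point inequality and tensorization \cite{Gross}.

On one hand,
\[
\|h_t-1\|_2^2\ge e^{-2t(1+1/n)}\left((1+e^{-2t})^n-1\right).
\]
This tends to infinity when $ne^{-2t}=2\log n$. Hence $T_2\ge\frac12\log\frac n{2\log n}$ for large $n$.

On the other hand, given that there have been $J$ jumps with law $\zeta$, the squared $\ell^2$ distance is at most $n^{-2J}\exp(ne^{-2t})$.
Choose $t$ with $ne^{-2t}=\frac12\log^2n$.
Then $J\ge\frac13\log n$ with probability tending to $1$, and on this event the bound is at most $\exp(-\frac16\log^2n)$.
Hence $\tmix(\varepsilon)\le\frac12\log\frac{2n}{\log^2n}$ for large $n$.

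Since $k\le n^4$, we conclude that $T_2-\tmix(\varepsilon)\ge\frac12\log\frac{\log n}4\ge2\left(\frac14\log\log k-1\right)$. \qed

\section{Lower Bounds from Two Moments}

\subsection{Strategy}

If $T_a$ and $T_b$ are close, then at some intermediate exponent and time, the ratio $K/I$ must be small.
Tilting the walk by $h^\beta$ then costs little entropy, compared with the rate at which the density grows as the tilted walk is run backwards.
This makes $D_{1+\delta}$ large at a slightly earlier time, even for small $\delta$.
Lemma \ref{crossing} transfers the conclusion to total variation.

\subsection{Running the Tilted Walk Backwards}

\begin{lemma}\label{backward}
Let $\alpha=1+\beta>1$ and $s>0$, and let $K$ and $I$ be the quantities of Section 3.1 at exponent $\alpha$ and time $s$.
For $0<u<s$ and $\delta>0$,
\[
\delta D_{1+\delta}(h_{s-u})\ge\frac{\min(1,\beta)}{2\alpha}\,\delta uI-K .
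\]
\end{lemma}
\begin{proof}
Write $h:=h_s$ and $F:=h_{s-u}$, so that $H_uF=h$.
Since $H_u$ is self-adjoint, $\tilde F:=F\cdot H_u(h^\beta/Z)$ is a density.
Jensen's inequality under $\tilde F$ gives
\begin{equation}\label{gibbs}
\delta D_{1+\delta}(F)=\log\av{\tilde F\cdot\frac{F^{1+\delta}}{\tilde F}}\ge\delta\av{\tilde F\log F}-\av{\tilde F\log\frac{\tilde F}F}.
\end{equation}
With $\phi(v)=v\log v$, convexity bounds the last average:
\[
\av{\tilde F\log\frac{\tilde F}F}=\av{F\,\phi\big(H_u(h^\beta/Z)\big)}\le\av{F\,H_u\big[\phi(h^\beta/Z)\big]}=K .
\]
For the other term, use the lower bound of Lemma \ref{local} and discard the pairs with $z_g(x)\le0$:
\[
\av{\tilde F\log F}=\frac1Z\av{h^\beta H_u(F\log F)}\ge\frac1Z\av{h^\alpha\log h}+u\,\cS\big[\Xi(e^{-z},1)\big].
\]
The first term on the right equals $(K+\log Z)/\beta$, which is nonnegative.
For $z>0$,
\[
\Xi(e^{-z},1)\ge\tfrac12(1-e^{-z})^2\ge\tfrac12\min(1,\beta)\,(1-e^{-z})w(z).
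\]
Combining these bounds with (\ref{dtime}) and (\ref{gibbs}) proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{main2}}

In this proof, constants may depend on $a$, $b$ and $\varepsilon$.
Let $T:=T_b$, $\ell:=2\ell(T)$ and $W:=T_b-T_a+A\trel$, where $A\ge1$ is a constant chosen below.
For (a), we must show that $\tmix(\varepsilon)\ge T-C\sqrt{\ell TW}$.
We may assume that $\ell W\le c_0T$ for a small constant $c_0<1$, since otherwise the bound is trivial for large $C$.

In particular, $T-W=T_a-A\trel>0$.
By (\ref{RT}), $\|h_{T-W}-1\|_a\ge\frac14e^{c_aA}$, whereas $\|h_T\|_b\le3/2$.
We can therefore fix $A=A(a,b)$ so that
\[
D_a(h_{T-W})\ge D_b(h_T)+1 .
\]
Apply the mean value theorem to $D_\alpha(h_s)$ on the segment from $(a,T-W)$ to $(b,T)$.
By (\ref{dalpha}) and (\ref{dtime}), there is a point $(\alpha,s)$ on it at which
\[
(b-a)\frac K{\beta^2}-WI\le-1 .
\]
Thus $I\ge c\,(K+1)/W$.

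Put $M:=-2\log(1-\varepsilon)$, $u:=\sqrt{\ell TW}$ and $\delta:=C_1W/u$, where $C_1$ is a large constant. Let
\[
t:=T-W-u-60\,\delta\ell\,T=T-W-(1+60C_1)\sqrt{\ell TW}.
\]
Given $C_1$, we take $c_0$ small enough that $t\ge T/2$.
Then $u<s$, $\ell(t)\le\ell$, $\delta\le1/(120\ell)$ and $(1+60\delta\ell)t\le s-u$.
If $C_1$ is large enough, Lemmas \ref{crossing} and \ref{backward} give
\[
\delta D_{1-\delta}(h_t)\ge\delta D_{1+\delta}(h_{s-u})\ge(M+1)(K+1)-K>M .
\]
By (\ref{below}), $d(t)>\varepsilon$, so $\tmix(\varepsilon)\ge t$. As $W\le\sqrt{\ell TW}$, this proves (a).

For (b), note that $\ell(T_4)\le\ell(T_2)=\cO(1)$.
Apply (a) with $(a,b)=(p,2)$ or $(a,b)=(2,4)$, and use the upper bound $\tmix(\varepsilon)\le T_2+C_\varepsilon\trel$.
This shows that each of the conditions $T_p\sim T_2$ and $T_4\sim T_2$ implies cutoff at $T_2$.
Conversely, cutoff at $T_2$ implies $T_p\sim T_2$, because $\tmix(1/4)\le T_p\le T_2$. \qed

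\begin{remark}
The hypothesis on $\mu_*$ in (b) cannot simply be dropped.
Take $\zeta$ to be uniform on $\bbZ_2^n$ in Section 4.2.
Then $T_2\to\infty$ and $\trel\le1$, and hypercontractivity gives $T_4-T_2=\cO(1)$. However, $d(t)\le e^{-t}$.
\end{remark}

\section{Torus Walks with General Correlations}

\subsection{Setup}

We work in the setting of Theorem \ref{main3}, and now write $\mu$ for the law of $Y$ on $\bbZ^n$.
Let $\Sigma:=\frac{\sigma^2}n\Gamma$, and let $B_t$ be a Brownian motion with covariance $t\Sigma$, independent of the walk.
Its generator is $\cA=\frac12\sum_y\mu(y)\partial_y^2$, where $\partial_y:=y\cdot\nabla$.
Let $\gamma_t$ be its density on $\bbT:=\bbR^n/q\bbZ^n$. In this section, averages are over $\bbT$.
By Parseval's identity,
\begin{equation}\label{parseval}
\|\gamma_t\|_2^2=\Theta(\tau t/t_*).
\end{equation}

The Cauchy--Schwarz inequality gives $y_j^2\le\Psi_{jj}\,y^T\Gamma y$.
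Hence $y^T\Gamma y\ge1/\|\Psi\|_\infty$ for all nonzero $y\in\bbZ^n$.
Since $\Theta(\tau)-1=1$ and $\|\Psi\|_\infty\ll\tau$, for each fixed $\eta\in(0,1)$ we have
\begin{equation}\label{thetasharp}
\Theta((1+\eta)\tau)-1\le e^{-\eta\tau/\|\Psi\|_\infty}\to0,\qquad
\Theta((1-\eta)\tau)-1\ge e^{\eta\tau/\|\Psi\|_\infty}\to\infty .
\end{equation}

The hypotheses do not directly control the log-Sobolev time of the walk.
We therefore prove the lower bound for Brownian motion first, and then show that the walk is not faster.

\subsection{Lower Bound for Brownian Motion}

\begin{lemma}\label{brownian}
If $\|\Psi\|_\infty\ll\tau$, then $\av{\sqrt{\gamma_{(1-4\eta)t_*}}}\to0$ for each fixed $\eta\in(0,1/4)$.
\end{lemma}
\begin{proof}
We first bound the log-Sobolev time of $\cA$.
In the coordinates $\Sigma^{-1/2}x$, the process is a standard Brownian motion modulo a lattice with basis $q\Sigma^{-1/2}e_j$.
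These vectors have squared length at most $L^2:=nq^2\|\Psi\|_\infty/\sigma^2$.
The rectangular box spanned by their Gram--Schmidt vectors is a fundamental domain, and its sides are at most $L$.
The uniform measure on an interval of length at most $L$ satisfies $\Ent(f^2)\le CL^2\av{(f')^2}$, and this inequality tensorizes \cite[Chapter 5]{BGL}.
So the log-Sobolev time of $\cA$ is at most $CL^2\le Ct_*\|\Psi\|_\infty/\tau\ll t_*$.

Next we cross the exponent $1$.
Let $Z$ and $K$ be as in (\ref{dalpha}) with $f=\gamma_t$, and put
\[
J:=\frac1Z\av{\gamma_t^\alpha\,(\nabla\log\gamma_t)^T\Sigma\,\nabla\log\gamma_t}.
\]
Integration by parts gives $-\partial_tD_\alpha(\gamma_t)=\alpha J/2$.
The Gaussian log-Sobolev inequality \cite{Gross} bounds the entropy of a positive function $F$ under the law of $B_t$ by $\frac t2\,\bbE[(\nabla F^T\Sigma\nabla F/F)(B_t)]$.
For $F=\gamma_t^\beta$, it gives $K\le t\beta^2J/2$.
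By (\ref{dalpha}), $D_\alpha(\gamma_{\alpha t})$ is therefore nonincreasing in $\alpha$.

Suppose that $\av{\sqrt{\gamma_{(1-4\eta)t_*}}}\ge\varepsilon>0$ along a subsequence.
Since $\frac{1+\eta}{1-\eta}(1-4\eta)\le1-2\eta$, the monotonicity above, together with (\ref{below}) and (\ref{above}), gives $\|\gamma_{(1-2\eta)t_*}\|_{1+\eta}\le\varepsilon^{-2}$.
Hypercontractivity (\ref{hyper}) for $\cA$ then gives $\|\gamma_{(1-\eta)t_*}\|_2\le\varepsilon^{-2}$ for large $n$.
This contradicts (\ref{parseval}) and (\ref{thetasharp}).
\end{proof}

\subsection{Comparing the Walk with Brownian Motion}

We replace Gaussian increments by jumps gradually, as in Lindeberg's method.
The error at each step is bounded relative to the Gaussian term, and this makes the estimate independent of the dimension.

\begin{lemma}\label{lindeberg}
For every $\eta\in(0,1)$ there is $\kappa>0$, depending only on $\eta$, with the following property.
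If $y^T(t\Sigma)^{-1}y\le\kappa$ for all $y$ in the support of $Y$, then the density $f$ of $X_t+B_{\eta t}$ on $\bbT$ satisfies
\[
\av{\sqrt f}\le\av{\sqrt{\gamma_{(1+2\eta)t}}}.
\]
\end{lemma}
\begin{proof}
Let
\[
P(z):=(e^{z/2}-1)(1-e^{-z}),\qquad Q(z):=8(1-e^{-z/4})^2 .
\]
Both are asymptotic to $z^2/2$ as $z\to0$.
Choose $z_0>0$ so that $P\le(1+\eta/2)Q$ on $(0,z_0]$.
Then choose an integer $M\ge2$ with $e^{-(M-2)z_0/4}\le\frac\eta2Q(z_0/2)$, and let $\kappa:=\eta z_0/(2M)$.

For $0\le s\le t$, let $f_s$ be the density of $X_s+B_{v}$, where $v=\eta t+(1+\eta)(t-s)$.
It is smooth and positive, with $f_0=\gamma_{(1+2\eta)t}$ and $f_t=f$. Moreover,
\begin{equation}\label{interp}
2\frac d{ds}\av{\sqrt{f_s}}=\av{f_s^{-1/2}\cL f_s}-(1+\eta)\av{f_s^{-1/2}\cA f_s}.
\end{equation}
It suffices to show that this is nonpositive.
Define $z_y$, $Z$ and $\cS$ as in Section 3.1, with $f_s$ in place of $h$ and $\alpha=1/2$.
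Grouping pairs as before gives $\av{f_s^{-1/2}\cL f_s}=Z\,\cS[P]$.
Integration by parts and the Cauchy--Schwarz inequality along segments give
\[
\av{f_s^{-1/2}\cA f_s}=4\sum_y\mu(y)\av{\big(\partial_yf_s^{1/4}\big)^2}
\ge4\sum_y\mu(y)\av{\big(f_s^{1/4}(\cdot+y)-f_s^{1/4}\big)^2}=Z\,\cS[Q].
\]

As a function on $\bbR^n$, $f_s$ is a positive combination of translates of the Gaussian density with covariance $v\Sigma$.
Hence $\log f_s(x)+\frac12x^T(v\Sigma)^{-1}x$ is convex.
Taking a second difference and using $v\ge\eta t$, we get
\[
z_y(x-y)\ge z_y(x)-\frac\kappa\eta=z_y(x)-\frac{z_0}{2M}.
\]
Suppose that $z:=z_y(x)>z_0$.
Then $z_y(x-jy)\ge z/2$ for $1\le j\le M$, so the point $x':=x-My$ satisfies $f_s(x')\ge e^{Mz/2}f_s(x)$.
Since $P(z)\le e^{z/2}$ and $Q$ is increasing,
\[
\sqrt{f_s(x)}\,P(z)\le\sqrt{f_s(x')}\,e^{-(M-2)z_0/4}\le\frac\eta2\sqrt{f_s(x')}\,Q(z_y(x')).
\]
By translation invariance, $\cS[P\,\mathbf 1_{\{z>z_0\}}]\le\frac\eta2\cS[Q]$.
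Together with the choice of $z_0$, this gives $\cS[P]\le(1+\eta)\cS[Q]$. So (\ref{interp}) is nonpositive.
\end{proof}

\subsection{Mixing Time Lower Bound}

We prove Theorem \ref{main3}(a).
Fix $\eta\in(0,1/10)$ and let $t:=(1-6\eta)t_*$. It suffices to show that $d(t)\to1$.
For $y$ in the support of $Y$, we have $y^T\Psi y\le r^2\|\Psi\|_\infty$. Since $r\le q$,
\[
y^T(t\Sigma)^{-1}y\le\frac{4\pi^2r^2\|\Psi\|_\infty}{(1-6\eta)\,q^2\tau}\longrightarrow0 .
\]
Let $f$ be the density of $X_t+B_{\eta t}$.
As $(1+2\eta)t\le(1-4\eta)t_*$, Lemmas \ref{lindeberg} and \ref{brownian} give $\av{\sqrt f}\to0$.
By (\ref{below}), $\frac12\|f-1\|_1\to1$.

Let $U$ be uniform on $\bbZ_q^n$ and independent of $B$, and let $f_U$ be the density of $U+B_{\eta t}$.
Its Fourier coefficients vanish outside $q\bbZ^n$, so
\[
\|f_U-1\|_2^2=\Theta\big(\eta(1-6\eta)q^2\tau\big)-1 .
\]
This tends to $0$ by (\ref{thetasharp}), because $q\to\infty$.
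Adding $B_{\eta t}$ cannot increase total variation distance. Therefore $d(t)\ge\frac12\|f-f_U\|_1\to1$. \qed

\subsection{Mixing Time Upper Bound}

We prove Theorem \ref{main3}(b).
The assumption $r^2\ll q$ implies the hypotheses of (a), so only the upper bound remains. Here we follow \cite[Section 5]{FH}.

Fix $\eta\in(0,1)$ and let $t:=(1+2\eta)t_*$.
Since $\tau\ge\log n$, the Decay Condition shows that the frequencies with $\max_j|y_j|>\sqrt q/(2\pi)$ contribute $o(1)$ to (\ref{ell2}).
For the other frequencies, $|2\pi y\cdot Y/q|\le r/\sqrt q$.
The inequality $1-\cos x\ge\frac{x^2}2(1-\frac{x^2}{12})$ then gives, for large $n$,
\[
2t\big(1-\Phi_Y(2\pi y/q)\big)\ge(1+2\eta)\left(1-\frac{r^2}{12q}\right)\tau\,y^T\Gamma y\ge(1+\eta)\,\tau\,y^T\Gamma y .
\]
Hence $4d(t)^2\le\Theta((1+\eta)\tau)-1+o(1)$, which tends to $0$ by (\ref{thetasharp}). \qed

\begin{example}[Low correlations can move the cutoff]\label{factors}
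Fix $\rho\in(0,1)$, let $m:=\lceil\log^4n\rceil$, and let $V$ be an $n\times m$ matrix with entries $\pm1$.
Let $Y$ be a uniform random sign times a random vector, chosen among the $e_j$ with weight $1-\rho$ each and the columns of $V$ with weight $\rho/m$ each. Then
\[
\Gamma=(1-\rho)I_n+\frac\rho mVV^T,\qquad \|\Psi\|_\infty\le\frac1{1-\rho},\qquad r=n .
\]
By Hoeffding's inequality, $V$ can be chosen so that $\max_{i\ne j}|\Gamma_{ij}|=\cO(\log^{-3/2}n)$.
For $q\gg n^2$, the Decay Condition follows by comparison with the simple random walk \cite[Example 2]{FH}.

We claim that $\tau\sim(1-\rho)^{-1}\log n$.
The upper bound follows from $\Gamma\succeq(1-\rho)I_n$.
By Poisson summation, $\Theta(s)\sqrt{\det\Gamma}$ is increasing in $\Gamma$ for the semidefinite order.
The matrix $\Gamma/(1-\rho)$ has at most $m$ eigenvalues different from $1$, and each is at most $n/(1-\rho)$. Hence
\[
\Theta(s)\ge\left(\frac{1-\rho}n\right)^{m/2}\left(1+e^{-(1-\rho)s}\right)^n .
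\]
This tends to infinity when $(1-\rho)s=(1-\eta)\log n$ with $\eta\in(0,1)$ fixed, which proves the claim.
By Theorem \ref{main3}, the walk has cutoff at $(1-\rho)^{-1}$ times $\frac{nq^2\log n}{4\pi^2\sigma^2}$.
\end{example}

\section{Torus Walks with Arbitrary Modulus}

\subsection{Bounding the Log-Sobolev Time}

We prove the first assertion of Theorem \ref{main4}.
For a subgroup $A$ of $G=\bbZ_q^n$ and $f\ge0$, let $f_A$ be the average of $f$ over the cosets of $A$. Put $\Ent(f\mid A):=\av{f\log(f/f_A)}$.
The chain rule and the joint convexity of relative entropy give
\begin{equation}\label{chain}
\Ent(f\mid A+A')=\Ent(f\mid A)+\Ent(f_A\mid A'),\qquad \Ent(f_A\mid A')\le\Ent(f\mid A').
\end{equation}
In particular, $\Ent(f\mid\cdot)$ is subadditive.

Let $G=G_1\oplus\dots\oplus G_m$ be the decomposition into Sylow subgroups, and write $g=g_1+\dots+g_m$ accordingly.
Fix $j$, and let $p$ be the corresponding prime.
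Some $n$ generators form a basis modulo $p$, so their components generate $G_j$.
The same is true of their images under any automorphism of $G$.
Applying subadditivity to these $n$ generators and averaging over the transitive group, we get
\[
\Ent(F\mid G_j)\le n\sum_g\mu(g)\Ent(F\mid\bbZ g_j)\qquad\text{for all }F\ge0 .
\]
Take $F=f_{G_1+\dots+G_{j-1}}$.
By the second part of (\ref{chain}),
\[
\Ent(F\mid\bbZ g_j)\le\Ent(f_{\bbZ g_1+\dots+\bbZ g_{j-1}}\mid\bbZ g_j).
\]
Now sum over $j$. Since $\bbZ g=\bbZ g_1\oplus\dots\oplus\bbZ g_m$, both sides telescope by the first part of (\ref{chain}):
\[
\Ent(f)\le n\sum_g\mu(g)\Ent(f\mid\bbZ g).
\]
Each coset of $\bbZ g$ is a cycle of length at most $q$.
The log-Sobolev inequality on cycles \cite{DSC} gives $\Ent(f^2\mid\bbZ g)\le Cq^2\av{(f(\cdot+g)-f)^2}$.
Hence $\tls\le Cnq^2$.

\subsection{Cutoff}

Let $Y$ be the representative of a uniformly chosen generator, so that $\sum_j\bbE Y_j^2\le r^2$.
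The character $x\mapsto e^{2\pi ix_j/q}$ has eigenvalue at most $2\pi^2\,\bbE Y_j^2/q^2$.
These $n$ characters are distinct and nontrivial, so Jensen's inequality gives
\[
\|h_t-1\|_2^2\ge n\exp\left(-\frac{4\pi^2r^2t}{nq^2}\right),\qquad\text{and thus}\qquad T_2\ge\frac{nq^2\log n}{4\pi^2r^2}.
\]
Also $k\le(2n+1)^r$, so $\log\log(k+2)=\cO(\log\log n)$.
By Theorem \ref{main1}(a), $\tmix(\varepsilon)=T_2+\cO(nq^2\log\log n)$.
The error is $o(T_2)$ when $r^2\ll\log n/\log\log n$. This completes the proof of Theorem \ref{main4}. \qed

\end{document}
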